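# On the construction of an initial approximation giving the moment minimal error method a prescribed error curve for a given compact operator

Claude

*Autonomous unpublished manuscript*

The $m$-moment minimal error method, $1\le m\le\infty$, is considered for a solvable equation $Aq=f$ with a bounded injective linear operator in a separable Hilbert space. The equation is fixed, and only the initial approximation varies. It is proved that every sequence strictly decreasing to zero occurs as the sequence of distances to the solution if and only if $A^*A$ has arbitrarily small eigenvalues. This includes every compact injective operator in an infinite-dimensional space, and the initial error can be given a nonzero component in every eigenspace. For such compact operators, any tail of the error curve can be obtained by an arbitrarily small change of the initial approximation, and the functional has no convergence rate valid for all initial approximations. Arbitrary finite parts of curves occur exactly when the range of $A$ is not closed. A criterion is also obtained for GMRES with a compact injective operator.

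**Keywords:** ill-posed problems, quadratic optimization in Hilbert space, minimal error method, Krylov subspaces, Bernstein's lethargy theorem, inverse eigenvalue problem.

## 1. Introduction

A linear inverse problem leads to an equation

$$Aq=f, \tag{1}$$

where $A$ is a bounded linear operator from a real, separable, infinite-dimensional Hilbert space $H$ to another Hilbert space. Throughout the paper $A$ is injective, (1) has a solution $q^*$, and all computations are exact. Put

$$J(q)=\tfrac12\|Aq-f\|^2,\qquad B=A^*A,\qquad L=\|B\|,$$

so that $\nabla J(q)=B(q-q^*)$.

Pletnev [1] studies the $m$-moment minimal error method. With $h_j=q_{j+1}-q_j$, its step is

$$q_{k+1}=\arg\min\bigl\{\|q-q^*\| : q\in q_k+\operatorname{Lin}\{\nabla J(q_k),h_{k-1},\dots,h_{k-m}\}\bigr\}, \tag{2}$$

where steps with negative indices are omitted. This point can be computed without knowing $q^*$. Unless stated otherwise, $1\le m\le\infty$.

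Call the sequence $\|q_k-q^*\|$ the *error curve* of $q_0$. Call a sequence *admissible* if

$$d_0>d_1>d_2>\dots>0,\qquad d_k\to0.$$

Every error curve that does not reach zero is admissible. Theorem 6 of [1] shows that, for compact $A$, a suitable $q_0$ makes the progress over a given number of steps arbitrarily small. This suggests a more exact question: *which error curves can the method produce on one given problem?*

One might expect the answer to reflect the decay of the singular values of $A$. In fact, every compact $A$ produces all admissible curves. This remains true if the initial error is required to involve every eigenvalue of $B$. Ill-posedness alone is not sufficient: the exact condition is that $B$ have arbitrarily small eigenvalues. The construction also determines what the error curve implies about the convergence of $J(q_k)$.

## 2. Works with related ideas

Started as above, method (2) coincides with Craig's method [2]; see [3] for its theory in the ill-posed case. We reprove the facts needed here in Lemma 1.

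Bernstein's lethargy theorem [4] states that every nonincreasing sequence tending to zero is the sequence of best polynomial approximation errors of some continuous function. Our question is of the same kind, but the approximating subspaces depend on the vector being approximated.

Prescribed convergence of Krylov methods is well studied when the matrix may be chosen. Hestenes and Stiefel [5] showed that the residual norms of conjugate gradients can be arbitrary. Meurant [6] constructed matrices with prescribed residual norms and prescribed energy norms of the error. The model operator of Section 3.2 is an infinite version of these tridiagonal constructions. In them, the spectrum is an outcome of the construction.

Greenbaum, Pták and Strakoš [7] proved that any nonincreasing GMRES curve is compatible with any nonzero eigenvalues. Their matrices are in general not normal. No such theorem holds for positive definite matrices, because the condition number already restricts the first step. Theorem 1 below shows that it does hold for compact positive operators and strictly decreasing curves.

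For a fixed operator, the closest results are Theorem 6 of [1] and the work of Scott [8], who chose the starting vector of the Lanczos process to prescribe the Ritz values at the next-to-last step. Neither prescribes an error curve.

Our proof solves an infinite multiplicative inverse eigenvalue problem. In finite dimensions, Hadeler [9] gave sufficient conditions for its real solvability, and Friedland [10] treated complex solutions. The idea of enlarging a matrix by the implicit function theorem and then passing to an infinite limit appears in [11], where only the pattern of nonzero entries is prescribed. Here the matrix is prescribed up to diagonal scaling. Couplings cannot be made small independently, so an arbitrary eigenvalue is added together with a very small one.

## 3. Construction of an operator with a prescribed curve and prescribed eigenvalues

### 3.1. The method in Krylov subspaces

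Put $e_k=q_k-q^*$, $K_0=\{0\}$ and $K_k=\operatorname{Lin}\{Be_0,\dots,B^ke_0\}$.

**Lemma 1.** For every $1\le m\le\infty$, the error $e_k$ is the orthogonal projection of $e_0$ onto $K_k^\perp$. Thus $e_k=p_k(B)e_0$, where $p_k$ minimizes $\|p(B)e_0\|$ over polynomials with $\deg p\le k$ and $p(0)=1$. Moreover, $e_k\to0$, and $\langle Be_j,e_k\rangle=0$ for $j\ne k$.

If $e_k\ne0$, then $h_0,\dots,h_k$ is an orthogonal basis of $K_{k+1}$, the number $\eta_k=\|h_k\|^2=\|e_k\|^2-\|e_{k+1}\|^2$ is positive, and

$$Be_k=2J(q_k)\left(\frac{h_{k-1}}{\eta_{k-1}}-\frac{h_k}{\eta_k}\right). \tag{3}$$

For $k=0$ the first fraction is omitted.

**Proof.** Define $e_k$ as these projections and put $h_k=e_{k+1}-e_k$. We check that they satisfy (2).

Since $Be_j\in K_{j+1}$, we have $\langle Be_j,e_k\rangle=0$ for $j<k$, and hence for all $j\ne k$. If $e_k\ne0$, then $\langle Be_k,e_k\rangle=2J(q_k)>0$, so $e_{k+1}\ne e_k$. Each $h_j$ lies in $K_{j+1}\cap K_j^\perp$. Therefore $h_0,\dots,h_k$ is an orthogonal basis of $K_{k+1}$, and the formula for $\eta_k$ follows from $h_k\perp e_{k+1}$.

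The product $\langle Be_k,h_j\rangle$ equals $2J(q_k)$ for $j=k-1$, equals $-2J(q_k)$ for $j=k$, and vanishes otherwise. This gives (3).

By (3), the linear span in (2) contains $h_k$. It is contained in $K_{k+1}$, which is orthogonal to $e_{k+1}$. Hence $q_{k+1}$ is the point selected by (2). Finally, $\|e_k\|\le\|(I-B/L)^ke_0\|\to0$ by the spectral theorem and the injectivity of $B$. QED.

Introduce the notation

$$\omega_0=\eta_0,\qquad \omega_k=\left(\frac1{\eta_{k-1}}+\frac1{\eta_k}\right)^{-1}\quad(k\ge1). \tag{4}$$

Taking norms in (3), we obtain

$$2J(q_k)=\theta_k\omega_k\le L\eta_k,\qquad\text{where }\ \theta_k=\frac{\|Be_k\|^2}{\langle Be_k,e_k\rangle}\le L. \tag{5}$$

### 3.2. The model operator

Now let $\eta_0,\eta_1,\dots$ be any summable sequence of positive numbers, and define $\omega_k$ by (4). Let $u_0,u_1,\dots$ be the standard basis of $\ell^2$, and put

$$x_k=\sum_{j\ge k}\sqrt{\eta_j}\,u_j,\qquad z_0=u_0,\qquad z_k=\sqrt{\omega_k}\left(\frac{u_k}{\sqrt{\eta_k}}-\frac{u_{k-1}}{\sqrt{\eta_{k-1}}}\right)\quad(k\ge1).$$

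Then $\|z_k\|=1$ and $\langle z_j,x_k\rangle=\sqrt{\omega_k}\,\delta_{jk}$. For a bounded positive sequence $\theta$, define

$$S(\theta)x=\sum_{k\ge0}\theta_k\langle x,z_k\rangle z_k.$$

The $z_k$ with even indices are orthonormal, as are those with odd indices. Hence $S(\theta)$ is bounded and self-adjoint, and

$$S(\theta)x_k=\theta_k\sqrt{\omega_k}\,z_k. \tag{6}$$

**Lemma 2.** Let $U:\ell^2\to H$ be a linear isometry, not necessarily onto, with $BU=US(\theta)$. If $q_0=q^*+Ux_0$, then

$$e_k=Ux_k,\qquad \|e_k\|^2=\sum_{j\ge k}\eta_j,\qquad 2J(q_k)=\theta_k\omega_k.$$

**Proof.** By Lemma 1 we may take $m=1$. Suppose that $e_j=Ux_j$ for $j\le k$. By (6), the span in (2) is $U\operatorname{Lin}\{u_{k-1},u_k\}$, or $U\operatorname{Lin}\{u_0\}$ if $k=0$. Projecting $Ux_k$ onto its orthogonal complement gives $Ux_{k+1}$. The other two formulas follow from the definition of $x_k$ and from (6). QED.

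We also need the finite model. Put $V_n=\operatorname{Lin}\{u_0,\dots,u_{n-1}\}$, and for $\theta\in\mathbb R^n$ define on $V_n$ the operator

$$S_n(\theta)x=\sum_{k<n}\theta_k\langle x,z_k\rangle z_k.$$

It depends on the sequence $\eta$ only through $\eta_0,\dots,\eta_{n-1}$. Formula (6) and Lemma 2 hold for it, with all sums restricted to $j<n$. Since $z_0,\dots,z_{n-1}$ is a basis of $V_n$, the operator $S_n(\theta)$ is positive definite exactly when all $\theta_k$ are positive.

The error curve of the model does not depend on $\theta$. It remains to choose $\theta$ so as to obtain the required eigenvalues.

### 3.3. Adding eigenvalues

Call $\theta\in(0,\infty)^n$ *regular* if $S_n(\theta)$ has distinct eigenvalues $\lambda_0,\dots,\lambda_{n-1}$ and, for the corresponding unit eigenvectors $v_i$, the matrix

$$\bigl(\langle v_i,z_k\rangle^2\bigr)_{i,k<n} \tag{7}$$

is invertible. By the formula for the derivative of a simple eigenvalue, (7) is the Jacobian $(\partial\lambda_i/\partial\theta_k)$. The empty tuple is considered regular.

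**Lemma 3.** Let $\theta$ be a regular tuple of length $n\ge0$.

(a) For all sufficiently small $\tau>0$ there is a regular tuple $\theta'$ of length $n+1$ with eigenvalues $\lambda_0,\dots,\lambda_{n-1},\tau$.

(b) Let $\lambda>0$ differ from all the $\lambda_i$. For all sufficiently small $\tau>0$ there is a regular tuple $\theta'$ of length $n+2$ with eigenvalues $\lambda_0,\dots,\lambda_{n-1},\tau,\lambda$.

The tuples and their unit eigenvectors $v_i'$ can be chosen so that $\theta_i'\to\theta_i$ and $v_i'\to v_i$ for $i<n$ as $\tau\to0$. In case (b), also $\theta'_{n+1}\to\lambda$.

**Proof.** We begin with (b). Consider $S_{n+2}$ at the point $\theta^0=(\theta,0,\lambda)$. The vector $z_{n+1}$ lies in $\operatorname{Lin}\{u_n,u_{n+1}\}$, which is orthogonal to $V_n$. Let $w$ be a unit vector of this plane orthogonal to $z_{n+1}$. The eigenpairs of $S_{n+2}(\theta^0)$ are

$$(\lambda_i,v_i)\quad(i<n),\qquad (0,w),\qquad(\lambda,z_{n+1}).$$

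All these eigenvalues are simple. The eigenvalues and suitably signed unit eigenvectors are therefore smooth functions in a neighbourhood of $\theta^0$ in $\mathbb R^{n+2}$.

Consider the Jacobian of the eigenvalues at $\theta^0$. The vector $w$ is orthogonal to every vector of the basis $z_0,\dots,z_{n+1}$ other than $z_n$, so $\langle w,z_n\rangle\ne0$. Thus the row of $w$ has exactly one nonzero entry, in column $n$. Column $n+1$ also has exactly one nonzero entry, in the row of $z_{n+1}$. Deleting these two rows and two columns leaves the matrix (7). Hence the Jacobian is invertible.

By the inverse function theorem, for small $\tau$ there is a point $\theta'$ with eigenvalues $\lambda_0,\dots,\lambda_{n-1},\tau,\lambda$, and $\theta'\to\theta^0$ as $\tau\to0$. For $\tau>0$ the operator is positive definite, so all entries of $\theta'$ are positive. Regularity and the convergence of the eigenvectors follow by continuity.

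For (a), use $\theta^0=(\theta,0)$ and $w=u_n$. The row of $w$ again has a single nonzero entry, and the rest of the argument is unchanged. QED.

### 3.4. Passage to the limit

**Lemma 4.** Let $\Lambda\subset(0,\infty)$ be bounded and countable, with $\inf\Lambda=0$. Let a regular tuple of length $n\ge0$ have its eigenvalues in $\Lambda$, and let $\delta>0$. For each $\lambda\in\Lambda$, fix an infinite set $N_\lambda$ of positive integers. Then there is a bounded positive sequence $\theta$ with the following properties.

1. $S(\theta)$ has an orthonormal basis of eigenvectors. Its eigenvalues are the elements of $\Lambda$, each occurring once.
2. The basis vectors for the $n$ initial eigenvalues differ from the initial eigenvectors by at most $\delta$.
3. For infinitely many $\lambda\in\Lambda$ there is $k\in N_\lambda$ with $\theta_k\ge\lambda/2$.

**Proof.** Enumerate $\Lambda$ and extend the tuple in stages. Suppose that a stage begins with a tuple of length $n'$. Let $\lambda$ be the first element of $\Lambda$ not yet used, and choose $k\in N_\lambda$ with $k\ge n'+1$. Apply Lemma 3(a) exactly $k-1-n'$ times, and then apply Lemma 3(b) with this $\lambda$. Each time, take for $\tau$ an unused element of $\Lambda$ smaller than $\lambda$. Every element of $\Lambda$ is eventually used, exactly once.

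Number all applications of Lemma 3 by $t=1,2,\dots$. Let $n_t$ be the length, $v_i^{(t)}$ the eigenvectors and $S^{(t)}$ the operator before application $t$. Since $\inf\Lambda=0$, we can take $\tau$ so small that

$$\left|\frac{\theta_i'}{\theta_i}-1\right|\le2^{-t-2}\quad(i<n_t),\qquad \sum_{i<n_t}\|v_i^{(t+1)}-v_i^{(t)}\|\le\delta2^{-t}. \tag{8}$$

In case (b) we also require the last new entry to be at least $3\lambda/4$.

By (8), each entry converges to a limit that is at least $3/4$ of its first value. Call the limiting sequence $\theta$. It is positive and has property 3. At each finite stage the entry with index $k$ is at most $\langle S^{(t)}z_k,z_k\rangle\le\sup\Lambda$, so $\theta$ is bounded. The eigenvectors converge to an orthonormal system $v_i^\infty$ with property 2.

Extend $S^{(t)}$ by zero to $\ell^2$. These operators have norms at most $\sup\Lambda$. They converge to $S(\theta)$ on each $u_j$, because only $z_j$ and $z_{j+1}$ involve $u_j$. Hence they converge strongly, and passing to the limit in $S^{(t)}v_i^{(t)}=\lambda_iv_i^{(t)}$ gives $S(\theta)v_i^\infty=\lambda_iv_i^\infty$.

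It remains to prove completeness. For $j<n_t$, the vector $u_j$ is a combination of the $v_i^{(t)}$, $i<n_t$, with coefficients of modulus at most 1. By (8), its distance from the span of the $v_i^\infty$ is at most $\delta2^{1-t}$. Letting $t\to\infty$ shows that the closed span contains every $u_j$. QED.

## 4. Theorems on the possible error curves

**Theorem 1. On the realization of any curve with prescribed eigenvalues.**

Let $\Lambda$ be a set of eigenvalues of $B$ with $\inf\Lambda=0$, and choose a unit eigenvector $w_\lambda$ for each $\lambda\in\Lambda$. For every admissible sequence $d$ there is an initial approximation

$$q_0=q^*+\sum_{\lambda\in\Lambda}\xi_\lambda w_\lambda,\qquad \xi_\lambda\ne0\ \text{ for all }\lambda\in\Lambda,$$

such that $\|q_k-q^*\|=d_k$ for all $k\ge0$. If $A$ is compact, $\Lambda$ may be the set of all eigenvalues of $B$.

**Proof.** Put $\eta_k=d_k^2-d_{k+1}^2$, so that $\sum_{j\ge k}\eta_j=d_k^2$. Apply Lemma 4 to the empty tuple, with any $\delta$ and any sets $N_\lambda$. Let $v_\lambda$ be the resulting eigenbasis of $S(\theta)$. The formula $Uv_\lambda=w_\lambda$ defines an isometry with $BU=US(\theta)$. By Lemma 2, the point $q_0=q^*+Ux_0$ has error curve $d$.

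Suppose that some $\xi_\lambda$ is zero. Then $w_\lambda$ is orthogonal to all $e_k=p_k(B)e_0$. Hence $v_\lambda$ is orthogonal to all $x_k$, and so to all $u_k$, which is impossible. QED.

Terminating curves $d_0>\dots>d_{n-1}>d_n=0$ also occur under this hypothesis: apply Lemma 3(a) $n$ times and use the finite model. Together with Lemma 1, this describes all error curves of a compact operator. In particular, any two compact injective operators on $H$ have the same set of error curves.

To prove that small eigenvalues are necessary, we use a compactness argument. For a polynomial $p$, let $|p|$ denote the largest modulus of its coefficients.

**Lemma 5.** Let $T$ be a bounded operator in a separable real or complex Hilbert space. Suppose that $p(T)$ is injective for every nonzero polynomial $p$. Then there are numbers $\varepsilon_k>0$, depending only on $T$, with the following property. For each $x\ne0$ and all sufficiently large $k$,

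$$\|p(T)x\|\ge\varepsilon_k|p|\qquad\text{whenever }\deg p\le k.$$

**Proof.** The zero space is trivial. Otherwise take an orthonormal basis $b_1,b_2,\dots$ and put

$$X_k=\Bigl\{x:\ \|x\|\le k,\ \max_{j\le k}|\langle x,b_j\rangle|\ge1/k\Bigr\}.$$

These sets are weakly compact and increasing, and their union consists of all nonzero vectors. Let $\varepsilon_k$ be the infimum of $\|p(T)x\|$ over $x\in X_k$, $\deg p\le k$ and $|p|=1$. If it were zero, a minimizing sequence would have a subsequence along which the polynomials converge to some $p\ne0$ and the vectors converge weakly to some $x\in X_k$. Then $p(T)x=0$, a contradiction. QED.

**Theorem 2. On the criterion for all curves to be possible.**

Every admissible sequence is an error curve for (1) if and only if $B$ has arbitrarily small eigenvalues.

If it does not, there are numbers $\gamma_k>0$, depending only on $A$, such that for each $q_0$ and all sufficiently large $k$,

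$$\|e_k\|^2-\|e_{k+1}\|^2\ge\gamma_k\|e_k\|^2. \tag{9}$$

**Proof.** Sufficiency is Theorem 1. Suppose that all eigenvalues of $B$, if there are any, are at least $\lambda_*>0$. Write $H=H_p\oplus H_c$, where $H_p$ is the closed span of the eigenvectors. Both subspaces are invariant. The restriction of $B$ to $H_c$ has no eigenvalues, so by the spectral theorem it satisfies the hypothesis of Lemma 5. Let $\varepsilon_k$ be the resulting numbers.

Inequality (9) is trivial when $e_k=0$. Otherwise (5) gives

$$\eta_k\ge\frac{\langle Be_k,e_k\rangle}{L}\ge\frac{\|Be_k\|^2}{L^2}.$$

If $e_0\in H_p$, then all $e_k$ lie in $H_p$, and $\eta_k\ge(\lambda_*/L)\|e_k\|^2$. If $e_0$ has a nonzero component $y\in H_c$, then for large $k$

$$\|Be_k\|\ge\|Bp_k(B)y\|\ge\varepsilon_{k+1},$$

because the polynomial $\lambda p_k(\lambda)$ has a coefficient equal to 1. Also $\|e_k\|\le1$ for large $k$. Thus (9) holds with $\gamma_k=\min\{\lambda_*/L,\ \varepsilon_{k+1}^2/L^2\}$.

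Now take any admissible sequence and any infinite set of indices containing no two consecutive integers. For each $k$ in this set, increase $d_{k+1}$, keeping it below $d_k$, until $d_k^2-d_{k+1}^2<\gamma_kd_k^2$. The new sequence is admissible and violates (9) infinitely often. QED.

For an ill-posed problem, this obstruction cannot be seen in finitely many steps. The next theorem makes Theorem 6 of [1] exact and removes its compactness assumption.

**Theorem 3. On finite parts of the curve.**

The range of $A$ is not closed if and only if every finite sequence $d_0>\dots>d_N>0$ is the beginning of an error curve.

**Proof.** If the range is closed, then $B\ge\mu I$ for some $\mu>0$. By (5), every curve satisfies $d_0^2-d_1^2\ge(\mu/L)d_0^2$, which excludes some sequences.

Suppose that the range is not closed. Then 0 belongs to the spectrum of $B$. It is not an eigenvalue, so it is a limit of positive points of the spectrum. Put $n=N+1$, $\eta_k=d_k^2-d_{k+1}^2$ for $k<N$, and $\eta_N=d_N^2$. Repeated use of Lemma 3(a) gives a regular tuple of length $n$ whose eigenvalues $\lambda_0,\dots,\lambda_N$ lie in the spectrum of $B$.

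Let $\eta'$ vary in a small closed ball $W\subset(0,\infty)^n$ centred at $\eta$. By regularity and the implicit function theorem, the finite model for $\eta'$ has the same eigenvalues for a tuple $\theta(\eta')$ depending continuously on $\eta'$. The coordinates $\xi_i(\eta')$ of its initial vector in its eigenbasis can also be chosen continuous.

For small $\delta>0$, take unit vectors $w_i$ in the spectral subspaces of $B$ for the disjoint intervals $(\lambda_i-\delta,\lambda_i+\delta)$. Run the method from $e_0=\sum_i\xi_i(\eta')w_i$, and put

$$\Phi_\delta(\eta')=\bigl(\|e_0\|^2-\|e_1\|^2,\ \dots,\ \|e_{N-1}\|^2-\|e_N\|^2,\ \|e_N\|^2\bigr).$$

By Lemma 1, $\|e_k\|^2$ is the Gram determinant of $e_0,Be_0,\dots,B^ke_0$ divided by that of $Be_0,\dots,B^ke_0$. As $\delta\to0$, each moment $\langle B^je_0,e_0\rangle$ tends uniformly on $W$ to the moment $\sum_i\xi_i(\eta')^2\lambda_i^j$ of the finite model. The limiting denominators are positive for $k\le N$, since the model takes $n$ steps to reach zero.

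Therefore $\Phi_\delta$ is continuous, and $\Phi_\delta(\eta')\to\eta'$ uniformly on $W$. For small $\delta$, the map $\eta'\mapsto\eta+\eta'-\Phi_\delta(\eta')$ sends $W$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\delta(\eta')=\eta$. QED.

We return to compact operators. The following theorem shows that an approximate knowledge of $q_0$ gives no information about the eventual rate of convergence.

**Theorem 4. On the density of initial approximations with a prescribed tail of the curve.**

Let $A$ be compact and let $d$ be admissible. The points $q_0$ for which $\|q_k-q^*\|=d_k$ for all sufficiently large $k$ form a dense subset of $H$.

**Proof.** Consider vectors $y=\sum_{i<n}\xi_iw_i$, where $n\ge1$, all $\xi_i\ne0$, and the $w_i$ are unit eigenvectors of $B$ with distinct eigenvalues $\lambda_i$. Such vectors are dense in $H$.

From $e_0=y$, the method reaches zero in exactly $n$ steps, because $p_k$ must vanish at all the $\lambda_i$. Let $\eta_k$ and $\theta_k$, $k<n$, be the quantities of Section 3.1 for this run. Identify $u_k$ with $-h_k/\|h_k\|$. Then $y=\sum_{k<n}\sqrt{\eta_k}\,u_k$. By (3), (5) and (6), the operators $B$ and $S_n(\theta)$ agree on the basis $e_0,\dots,e_{n-1}$ of $V_n$.

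We first show that $\theta$ becomes regular after an arbitrarily small change of the $\xi_i$. The vector $z_k$ is a nonzero multiple of $Be_k$, and $\langle w_i,Be_k\rangle=\xi_i\lambda_ip_k(\lambda_i)$. So regularity is equivalent to

$$\det\bigl(p_k(\lambda_i)^2\bigr)_{i,k<n}\ne0. \tag{10}$$

By the normal equations for $p_k$, this determinant is a rational function of the $\xi_i^2$. It suffices to check that it is not identically zero.

Take $\xi_i^2=t^i$ and let $t\to0$. Comparison of $p_k$ with $\bar p_k(\lambda)=\prod_{i<k}(1-\lambda/\lambda_i)$ gives $\sum_it^ip_k(\lambda_i)^2=O(t^k)$. Hence $p_k(\lambda_i)\to0$ for $i<k$. Together with $p_k(0)=1$, this implies $p_k\to\bar p_k$. The limiting matrix in (10) is triangular with nonzero diagonal, as required.

It is now enough to approximate a vector $y$ with regular $\theta$. Let $\varepsilon>0$, and choose $N>n$ with $d_N<\varepsilon$. Put $\eta_k=d_k^2-d_{k+1}^2$ for $k\ge N$. Choose positive $\eta_n,\dots,\eta_{N-1}$ so small that $\|x_n\|<\varepsilon$.

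Apply Lemma 4 to $\theta$, taking for $\Lambda$ the set of all eigenvalues of $B$. For $i<n$, let $v_i\in V_n$ be the vector identified with $w_i$, and let $v_i^\infty$ be the corresponding final eigenvector. Define $U$ as in Theorem 1, with $Uv_i^\infty=w_i$ for $i<n$. Since $x_0=\sum_{i<n}\xi_iv_i+x_n$,

$$\|Ux_0-y\|\le\|x_n\|+\delta\sum_{i<n}|\xi_i|<2\varepsilon$$

when $\delta$ is small. By Lemma 2, the error curve of $q^*+Ux_0$ equals $d_k$ for $k\ge N$. QED.

Next we determine what the error curve implies about the functional.

**Theorem 5. On the rate of convergence in the functional.**

Let $A$ be compact, let $d$ be admissible, and put $\eta_k=d_k^2-d_{k+1}^2$. Let $\varphi_k$ be any positive numbers.

1. If $\min\{\eta_{k-1},\eta_k\}=O(\varphi_k)$, then $J(q_k)=o(\varphi_k)$ for every $q_0$ with error curve $d$.
2. Otherwise there is a $q_0$ with error curve $d$ for which $\limsup J(q_k)/\varphi_k=\infty$.

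In particular, for every positive sequence $\varphi_k\to0$ there is a $q_0$ with $\limsup J(q_k)/\varphi_k=\infty$.

**Proof.** The number $\omega_k$ lies between $\frac12\min\{\eta_{k-1},\eta_k\}$ and $\min\{\eta_{k-1},\eta_k\}$. By Lemma 1, the vectors $r_k=Ae_k/\|Ae_k\|$ are orthonormal. Since $A^*$ is compact, the numbers $\theta_k=\|A^*r_k\|^2$ in (5) tend to zero. This proves the first statement.

In the second case, $\omega_k/\varphi_k$ is unbounded. Enumerate the distinct eigenvalues of $B$ as $\lambda^{(1)},\lambda^{(2)},\dots$. In the proof of Theorem 1, use the infinite sets

$$N_{\lambda^{(j)}}=\{k\ge1:\ \lambda^{(j)}\omega_k\ge j\varphi_k\}.$$

By property 3 of Lemma 4, for infinitely many $j$ there is an index $k$ with $J(q_k)=\theta_k\omega_k/2\ge j\varphi_k/4$.

For the last statement, choose indices $k_j\ge1$ with $k_{j+1}\ge k_j+2$ and $\varphi_{k_j}\le4^{-j}$. Put $\eta_{k_j-1}=\eta_{k_j}=2^{-j}$, and $\eta_k=2^{-k}$ for all other $k$. The curve given by $d_k^2=\sum_{j\ge k}\eta_j$ falls under the second case. QED.

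Theorem 4 of [1] states that $J(q_k)=o(1/k)$ for all $m\ge0$. Taking $\varphi_k=1/(k+1)$ shows that for $m\ge1$ this fails for every compact injective $A$ and a suitable $q_0$. The argument in [1] establishes that $\sum J(q_k)$ converges, but the terms of this series need not be monotone.

For $m=0$ the stated estimate is correct, by a classical property of steepest descent (cf. [12]). In that case $h_{k+1}$ is a multiple of $Be_{k+1}$, and $\langle Be_{k+1},e_k\rangle=0$. Therefore

$$\|e_{k+1}\|^2=\langle e_{k+1},e_k\rangle=\langle e_{k+2},e_k\rangle\le\tfrac12\bigl(\|e_k\|^2+\|e_{k+2}\|^2\bigr).$$

So the summable sequence $\eta_k$ is nonincreasing, and hence $\eta_k=o(1/k)$. Since $\eta_k=\langle Be_k,e_k\rangle^2/\|Be_k\|^2\ge2J(q_k)/L$, the estimate follows. The same monotonicity shows that Theorem 1 does not extend to $m=0$.

Finally, the question makes sense without self-adjointness. For an operator $T$, put

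$$D_k(x)=\operatorname{dist}\bigl(x,\operatorname{Lin}\{Tx,\dots,T^kx\}\bigr).$$

For $T=B$ this is the error curve studied above. In general it is the residual norm of GMRES with initial residual $x$. The tridiagonal model is no longer available, and the following proof uses only a sparse subsequence of the eigenvalues.

**Theorem 6. On compact operators that need not be self-adjoint.**

Let $T$ be a compact injective operator in a complex, separable, infinite-dimensional Hilbert space. Every admissible sequence has the form $D_k(x)$ if and only if the spectrum of $T$ is infinite.

**Proof.** Suppose that the spectrum is finite, and let $\Pi$ be the Riesz projection for the point 0. Its kernel is finite-dimensional, and $T$ is invertible there. So if $\Pi x=0$, then $D_k(x)=0$ for large $k$. On the range of $\Pi$ the operator has no eigenvalues, and Lemma 5 applies. So if $\Pi x\ne0$, then $D_k(x)\ge\varepsilon_k/\|\Pi\|$ for large $k$. An admissible sequence with $d_k/\varepsilon_k\to0$ is therefore impossible.

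Suppose now that the spectrum is infinite. Take a sequence of distinct nonzero eigenvalues tending to zero. The corresponding unit eigenvectors tend weakly to zero, because every weak limit point lies in $\ker T$. We select a subsequence of eigenpairs $(\lambda_n,v_n)$, $n\ge0$, by induction.

Put $\eta_n=d_n^2-d_{n+1}^2$ and $Q=\prod_{n\ge0}[\eta_n/2,\,3\eta_n/2]$. This is a compact convex subset of $\ell^1$. When $N$ pairs have been selected, define for $t\in Q$ and $0\le k\le N$

$$y_N=\sum_{n<N}\sqrt{t_n}\,v_n,\qquad R_k^N(t)=D_k(y_N)^2-\sum_{k\le n<N}t_n.$$

The vectors $Ty_N,\dots,T^Ny_N$ form a basis of $\operatorname{Lin}\{v_0,\dots,v_{N-1}\}$, so $R_N^N=0$.

Let the candidate $(\lambda_N,v_N)$ run along the original sequence. For $j\ge1$, we have $T^jy_{N+1}\to T^jy_N$ uniformly on $Q$. By linear independence and the compactness of $Q$, for $k\le N$ the orthogonal projection onto $\operatorname{Lin}\{Ty_{N+1},\dots,T^ky_{N+1}\}$ converges in norm, uniformly on $Q$, to the corresponding projection for $y_N$. Also $\langle v_N,v_n\rangle\to0$ for $n<N$. Consequently $D_k(y_{N+1})^2\to D_k(y_N)^2+t_N$ uniformly on $Q$. We can therefore select the next pair so that

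$$\sum_{n<N}|\langle v_n,v_N\rangle|\le2^{-N-2},\qquad \sup_Q|R_k^{N+1}-R_k^N|\le2^{-N-3}\min_{n\le N}\eta_n\quad(k\le N). \tag{11}$$

By the first condition, the Gram matrix of the $v_n$ lies between $I/2$ and $3I/2$. Hence $y(t)=\sum_n\sqrt{t_n}\,v_n$ converges and is continuous on $Q$. The vectors $Ty(t),\dots,T^ky(t)$ are linearly independent, since a nonzero polynomial cannot vanish at all the $\lambda_n$. So $D_k$ is continuous at $y(t)$. Summing the second condition in (11) over $N\ge k$ gives

$$D_k(y(t))^2=\sum_{n\ge k}t_n+R_k(t),\qquad |R_k(t)|\le\tfrac14\min_{n\le k}\eta_n,$$

with continuous functions $R_k$.

The continuous map $t\mapsto\bigl(\eta_k-R_k(t)+R_{k+1}(t)\bigr)_{k\ge0}$ sends $Q$ into itself. By Schauder's theorem it has a fixed point. There $D_k(y(t))^2-D_{k+1}(y(t))^2=\eta_k$ for all $k$. Since $D_k(y(t))\to0$, it follows that $D_k(y(t))=d_k$. QED.

## 5. Application to model ill-posed problems

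### 5.1. The Cauchy problem for the Helmholtz equation

Consider the problem of [1, Section 5.1] in $H=L^2(0,1)$, with wave number $0\le\kappa<\pi$. After the contribution of the known source and boundary data is subtracted, its operator is given by

$$A\sin\pi ny=\frac{\sin\pi ny}{\cosh\sqrt{\pi^2n^2-\kappa^2}}.$$

It is compact and injective. By Theorem 1, both $1/\ln(k+2)$ and $1/(k+1)!$ are exact error curves for this problem. Each is produced by an initial error whose sine coefficients are all nonzero. By Theorem 4, initial approximations with either tail lie arbitrarily close to any given one.

### 5.2. The retrospective problem for the heat equation

Let $A$ map $u(\cdot,0)$ to $u(\cdot,1)$ for the equation $u_t=\kappa^2\Delta u$ with constant $\kappa>0$. In a cube with zero boundary values, $A$ is compact and injective on $L^2$. All admissible curves occur, whatever the value of $\kappa$.

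In $L^2(\mathbb R^3)$ the answer is different. The Fourier transform turns $B$ into multiplication by $e^{-2\kappa^2|s|^2}$. The range is not closed and there are no eigenvalues. By Theorems 2 and 3, all finite parts of curves occur, but some admissible curves do not.

Here an impossible curve can be named. The spectral measure $\sigma$ of $e_0\ne0$ is absolutely continuous on $[0,1]$. By Lemma 1, $p_k$ is the orthogonal polynomial of degree $k$ for $\lambda\,d\sigma(\lambda)$, so its zeros lie in $(0,1)$. Since $p_k(0)=1$, we have $|p_k(\lambda)|\ge|P_k(\lambda)|$, where $P_k$ is the monic polynomial with the same zeros.

By Pólya's theorem [13], the real set on which a monic polynomial of degree $k\ge1$ has modulus at most $r^k$ has length at most $4r$. Choose $r>0$ so small that every set of length at most $4r$ has $\sigma$-measure at most $\|e_0\|^2/2$. Then

$$\|e_k\|^2=\int p_k^2\,d\sigma\ge\tfrac12\|e_0\|^2r^{2k}.$$

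Thus the curve $1/(k+1)!$ occurs in the cube and does not occur in the whole space.

### 5.3. The problem of differentiation

The operator $(Aq)(x)=\int_0^xq(s)\,ds$ in $L^2(0,1)$ is compact and injective, and its spectrum is $\{0\}$. By Theorem 1, the moment minimal error method produces every admissible error curve for this problem. By Theorem 6, GMRES applied directly to $A$ does not produce every admissible residual curve.

## 6. Conclusion

For a bounded injective operator in a separable Hilbert space and $m\ge1$, the moment minimal error method produces all admissible error curves exactly when $A^*A$ has arbitrarily small eigenvalues (Theorems 1 and 2). Ill-posedness is equivalent to the weaker statement about finite parts of curves (Theorem 3). For compact operators, every tail occurs on a dense set of initial approximations (Theorem 4), and Theorem 5 gives the exact condition under which an error curve forces a rate for the functional. Theorem 6 gives the corresponding criterion for GMRES with a compact injective operator.

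The results concern exact arithmetic. The initial errors constructed need not be smooth, and some of their coefficients may be extremely small. For a compact operator, any estimate of the distance to the solution beyond strict decrease and convergence must use information about the initial error, such as a source condition.
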